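# An elementary proof of stationary growth optimality in discrete time markets with costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work asks how little is needed to prove that an investor who pays proportional transaction costs has a stationary growth optimal policy. The setting is Iyengar's discrete time market: short sales are limited by a margin, and the price relatives are non-negative and IID, with the logarithm of their sum integrable. We give a short proof that the Bellman equation has a concave continuous solution, that its constant is unique, and that a stationary non-random policy is optimal. The solution comes from undiscounted value iteration and two monotone limits. No fixed point theorem is used. We also deduce that a single control-limit policy, with a compact connected no-trade set, attains the optimal rate exactly and almost surely from every initial portfolio.

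## 1 Introduction

An investor divides wealth among $m$ assets, may trade once in each period, and pays a fixed proportion of every trade. The aim is to maximize the long-run growth rate of wealth. Can this be done by a fixed rule that looks only at the current portfolio?

Without costs the answer goes back to Kelly [10] and Breiman [3], and Algoet and Cover [1] carried the theory beyond IID markets. For IID markets with proportional costs, Iyengar [7, Theorem 2] showed that the answer is yes. His theorem states that the average reward Bellman equation has a concave continuous solution, that its constant is unique and equals the optimal growth rate, and that a measurable maximizer exists and is optimal. The proof follows the vanishing discount method of Schäl [13]. It uses a reduction to Markov policies, an existence theorem for discounted problems, a Tauberian inequality, a uniformly convergent subsequence of value functions, and a measurable choice of accumulation points of policies.

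Related models without short sales were treated through discounting by Palczewski and Stettner [11] and by Pitera and Stettner [12]. Györfi and Vajda [6] constructed almost surely optimal recursive strategies in Markov markets.

The most direct earlier argument that we know is due to Jelito and Stettner [8, Theorem 3.10]. They consider a long-only market with positive prices, and a family of criteria that includes the logarithmic one. After a series of lemmas on the repositioning factor, the budget sets and the one-period reward, they apply Schauder's theorem to a compact convex family of functions.

The present work contributes the following, for the model of [7] under the integrability condition (1) below.

(a) We prove Iyengar's theorem in full, without discounting, a fixed point theorem, or any result on Markov decision processes. We never need continuity of the repositioning factor or of the reward, or compactness of the action set. Transaction costs enter through one order relation and one estimate.

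(b) We show that every measurable maximizer of the Bellman equation attains the optimal rate almost surely, from every initial portfolio.

(c) We show that some optimal policy is a control-limit policy with a compact connected no-trade set. With two assets it keeps the portfolio in an interval. The policies that correspond to (b) and (c) in [7] are $\epsilon$-optimal.

Several ingredients are borrowed.

- Describing trades by a cone is standard; see [9], and [2] for margin constraints.
- The extension of the value function from portfolios to dollar holdings appears in both [7] and [8]. In [8] it is also shown, for the long-only model, that the Bellman operator preserves concavity and produces Lipschitz functions.
- The construction by two monotone limits is that of Gaubert and Gunawardena [5, Lemma 3 and Theorem 9] for maps of $\mathbf R^n$. It is also familiar from weak KAM theory [4].

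The simplification comes from two observations. First, this construction uses only infima and limits, which preserve concavity and Lipschitz bounds. Second, the admissibility constraint disappears if inadmissible holdings are given the value $-\infty$. No result from the cited papers is assumed.

Section 2 describes the market. Section 3 states the results for any number of assets, and Section 4 specializes them to two. Section 5 notes the limits of the method. All proofs are in the Appendix.

## 2 Problem formulation

For $x,y\in\mathbf R^m$ let $|x|=\sum_i|x(i)|$, and let $x\cdot y$ be the componentwise product. The vector of ones is $\mathbf 1$. The model of [7] has four elements.

1. *Prices.* The price relative vectors $X_1,X_2,\dots$ are independent copies of a non-negative random vector $X$ with
$$\mathbf E\,|\log \mathbf 1^TX|<\infty. \tag{1}$$
In particular $X\ne0$ a.s., although single components may vanish.

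2. *Trades.* Asset $i$ has cost rate $0\le\lambda_i<1$. Selling the dollar amounts $u\in\mathbf R^m$, where negative entries are purchases, raises the cash
$$\ell(u)=\sum_i\big(u(i)-\lambda_i|u(i)|\big).$$
We write $x\succeq y$ if $\ell(x-y)\ge0$, that is, if the holdings $x$ can pay for the holdings $y$.

3. *States.* Fix a margin $M>1$. Let $\mathcal C$ be the set of $x\neq0$ with
$$\sum_i(1-\lambda_i)x^+(i)\ \ge\ M\sum_i(1+\lambda_i)x^-(i). \tag{2}$$
The portfolios are the points of $\mathcal S=\{b\in\mathcal C:\mathbf 1^Tb=1\}$. For $b,z\in\mathcal S$ the repositioning factor is
$$w(b,z)=\max\{t: b\succeq tz\}=\max\Big\{t:\ t+\sum_i\lambda_i|tz(i)-b(i)|\le1\Big\}.$$

4. *Policies.* The investor starts with wealth $S_1=1$ and portfolio $b_1\in\mathcal S$. In period $n$, before $X_n$ is revealed, a policy chooses $z_n\in\mathcal S$. The choice may be randomized and may depend on the whole past. With $z\circ x=(z\cdot x)/z^Tx$ for $z^Tx>0$, the dynamics are
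$$S_{n+1}=S_n\,w(b_n,z_n)\,z_n^TX_n,\qquad b_{n+1}=z_n\circ X_n .$$
The policy is admissible if, almost surely, $S_n>0$ and $b_n\in\mathcal S$ for all $n$.

Let $\Pi(b)$ be the set of policies admissible from $b_1=b$. The optimal growth rate is
$$g(b)=\sup_{\Pi(b)}\ \liminf_{n\to\infty}\frac1n\mathbf E\log S_n .$$
Put $\mathcal K=\{z\in\mathcal S: z^TX>0 \text{ and } z\circ X\in\mathcal S\text{ a.s.}\}$, and let $W(z)=\mathbf E\log z^TX\in[-\infty,\infty)$ for $z\in\mathcal K$. The Bellman equation for a function $V$ and a real constant $g$ is
$$V(b)+g=\sup_{z\in\mathcal K}\big\{\log w(b,z)+W(z)+\mathbf EV(z\circ X)\big\},\qquad b\in\mathcal S. \tag{3}$$

Condition (1) is implicit in [7], whose proof takes $W$ to be bounded above and finite somewhere. These two properties imply (1), because $W(\mathbf 1/m)=\mathbf E\log(\mathbf 1^TX/m)$ and $z^TX\le|z|\,\mathbf 1^TX$.

## 3 Results for general IID markets

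Condition (1) is assumed throughout. Set
$$\kappa=(1-\max_i\lambda_i)\,\frac{M-1}{M+1},\qquad D=\frac{2}{\kappa^2}.$$
The first lemma contains all that we need about costs.

**Lemma 1**

(a) *The relation $\succeq$ is closed, reflexive and transitive, and it is preserved by sums and positive multiples. If $x\succeq y$ then $\mathbf 1^Tx\ge\mathbf 1^Ty$.*

(b) *The set $\mathcal C$ is a convex cone, $\mathcal C\cup\{0\}$ is closed, and $\mathbf 1^Tx\ge\ell(x)\ge\kappa|x|$ on $\mathcal C$. Hence $\mathcal S$ is compact and convex, with diameter at most $2/\kappa$.*

(c) *If $b,z\in\mathcal S$ and $0\le t\le\kappa/(\kappa+|b-z|)$, then $b\succeq tz$. In particular $0<w(b,z)\le1$.*

We identify a bounded Borel function $V$ on $\mathcal S$ with its extension to holdings,
$$V(tb)=\log t+V(b)\quad(t>0,\ b\in\mathcal S),\qquad V=-\infty\ \text{ outside }\mathcal C .$$
Thus the zero function extends to $\log\mathbf 1^Tx$ on $\mathcal C$. The supremum norm $\|V\|$ always refers to $\mathcal S$. For $y\in\mathbf R^m$ and $x\in\mathcal C$ define
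$$F_V(y)=\mathbf EV(y\cdot X),\qquad TV(x)=\sup\{F_V(y):\ y\in\mathcal C,\ x\succeq y\}. \tag{4}$$
The expectation exists in $[-\infty,\infty)$ by (1), since
$$V(y\cdot X)\le\|V\|+\log|y|+\log\mathbf 1^TX. \tag{5}$$
Scaling gives $TV(tx)=\log t+TV(x)$, so $TV$ obeys the same extension rule as $V$.

For $z\in\mathcal S$, we have $z\cdot X\in\mathcal C$ a.s. exactly when $z\in\mathcal K$. Therefore, for $t>0$,
$$F_V(tz)=\begin{cases}\log t+W(z)+\mathbf EV(z\circ X),& z\in\mathcal K,\\ -\infty,& z\notin\mathcal K.\end{cases} \tag{6}$$
The largest $t$ with $b\succeq tz$ is $w(b,z)$. So the Bellman equation (3) says precisely that $TV=V+g$.

**Lemma 2** *Let $U$ and $V$ be bounded Borel functions on $\mathcal S$.*

(a) *$TV$ is finite on $\mathcal C$, and $TV(x)\ge TV(y)$ whenever $x,y\in\mathcal C$ and $x\succeq y$. On $\mathcal S$ it is Lipschitz with constant $1/\kappa$, so it varies there by at most $D$.*

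(b) *If $U\le V+a$ for a constant $a$, then $TU\le TV+a$. Hence $T$ preserves order, commutes with adding constants, and satisfies $\|TU-TV\|\le\|U-V\|$.*

(c) *If $V$ is concave on $\mathcal C$, so is $TV$.*

The main result contains Theorems 1 and 2 of [7].

**Theorem 1**

(i) *Equation (3) has a solution $(V^*,g^*)$ with $V^*$ Lipschitz on $\mathcal S$ and concave on $\mathcal C$, hence concave on $\mathcal S$.*

(ii) *Let $(V,g)$ be any solution of (3) with $V$ bounded and Borel. Then some Borel map $\pi:\mathcal S\to\mathcal K$ attains the supremum in (3) at every $b$.*

(iii) *For any such $(V,g)$ and any initial portfolio, every admissible policy satisfies $\mathbf E\log S_{n+1}\le ng+D$. For any map $\pi$ as in (ii), the stationary policy $z_n=\pi(b_n)$ is admissible and satisfies $\mathbf E\log S_{n+1}\ge ng-D$. Consequently this policy is optimal, and $g=g^*=g(b)$ for all $b\in\mathcal S$.*

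The proof gives the solution by a formula. With $RV=TV-g^*$,
$$g^*=\sup_{n\ge1}\frac1n\min_{\mathcal S}T^n0,\qquad V^*=\lim_{k\to\infty}R^k\Big(\liminf_{n\to\infty}R^n0\Big).$$

The remaining results are consequences of Theorem 1 and play no part in its proof. The first passes from expectations to sample paths, with no further moment assumption.

**Theorem 2** *Let $\pi$ be any map as in Theorem 1(ii). From every initial portfolio, the policy $z_n=\pi(b_n)$ satisfies $\frac1n\log S_n\to g^*$ almost surely.*

The second shows that an optimal trade can be stopped as soon as it reaches the no-trade set.

**Theorem 3** *There are a nonempty compact connected set $\mathcal N\subseteq\mathcal K$ and a Borel map $\pi^*:\mathcal S\to\mathcal N$, attaining the supremum in (3) for $(V^*,g^*)$, such that $\pi^*(b)$ is the only point of $\mathcal N$ on the segment from $b$ to $\pi^*(b)$. In particular,*
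$$\pi^*(b)=b\ \text{ for } b\in\mathcal N,\qquad \pi^*(b)\in\partial\mathcal N\ \text{ for } b\notin\mathcal N,$$
*where the boundary is taken in $\mathcal S$.*

## 4 Two asset markets

When $m=2$, identify a portfolio with its first coordinate. Then $\mathcal S$ is an interval, and the set $\mathcal N$ of Theorem 3 is a compact subinterval. The segment property forces $\pi^*$ to send each outside point to the nearer endpoint. Theorems 1–3 therefore give the following.

**Corollary 1** *If $m=2$ and (1) holds, there are $\alpha\le\beta$ such that the policy*
$$\pi^*(b)=\min\{\beta,\max\{\alpha,b\}\}$$
*is admissible and optimal. Under it, $\frac1n\log S_n\to g^*$ almost surely from every initial portfolio.*

## 5 Conclusion

Nearby portfolios can be exchanged at small cost, so all finite horizon values share one Lipschitz constant. Trades can be mixed, so these values are concave. Both properties survive infima and limits, and this is enough to solve the Bellman equation.

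The method depends on the costs being proportional, since a fixed fee destroys both scaling and concavity. It does not address whether $V^*$ is unique up to a constant, or whether the iterates $R^n0$ themselves converge. We have not revisited the results of [7] on continuous $\epsilon$-optimal policies, which are not needed here, or its numerical study.

## Appendix

### Proof of Lemma 1

(a) This holds because $\ell$ is continuous, positively homogeneous and superadditive, and $\ell(u)\le\mathbf 1^Tu$.

(b) Write (2) as $P\ge MN$. Then on $\mathcal C$,
$$\ell(x)=P-N\ge\frac{M-1}{M+1}(P+N)\ge\kappa|x|.$$
The function $P-MN=\sum_i\min\{(1-\lambda_i)x(i),\,M(1+\lambda_i)x(i)\}$ is concave and positively homogeneous. So $\mathcal C\cup\{0\}$ is a closed convex cone, and $\mathcal C$ is its part where $\mathbf 1^Tx>0$.

(c) We have $\ell(b)\ge\kappa|b|\ge\kappa$. Since $\mathbf 1^T(b-z)=0$, we also have $\ell(b-z)\ge-|b-z|$. Hence
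$$\ell(b-tz)\ge(1-t)\ell(b)+t\,\ell(b-z)\ge(1-t)\kappa-t|b-z|\ge0. \qquad\blacksquare$$

### Proof of Lemma 2

(a) Let $b\in\mathcal S$. If $y\in\mathcal C$ and $b\succeq y$, then $|y|\le1/\kappa$, so $TV(b)<\infty$ by (5). The portfolio $\mathbf 1/m$ lies in $\mathcal K$ and has finite $W$, so $TV(b)>-\infty$ by (6). Monotonicity follows from the transitivity of $\succeq$. With $t=\kappa/(\kappa+|b-z|)$, Lemma 1(c) now gives
$$TV(b)\ge TV(tz)=TV(z)-\log(1+|b-z|/\kappa)\ge TV(z)-|b-z|/\kappa .$$

(b) This is immediate from (4).

(c) The extension of $V$ is concave on $\mathbf R^m$, and therefore so is $F_V$. If $x\succeq y$ and $x'\succeq y'$ in $\mathcal C$ and $0<\theta<1$, then $\theta x+(1-\theta)x'\succeq\theta y+(1-\theta)y'$. Thus
$$TV(\theta x+(1-\theta)x')\ge\theta F_V(y)+(1-\theta)F_V(y').$$
Take the supremum over $y$ and $y'$. $\blacksquare$

### Proof of Theorem 1

(i) Let $\mathcal V$ be the class of functions that are $1/\kappa$-Lipschitz on $\mathcal S$ and concave on $\mathcal C$. It contains $0$, and $T\mathcal V\subseteq\mathcal V$ by Lemma 2. It is closed under adding constants, and under infima and pointwise limits of uniformly bounded sequences. Because of the common Lipschitz constant, such limits are uniform on $\mathcal S$. So $T$ commutes with them, by Lemma 2(b).

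Let $a_n$ and $A_n$ be the minimum and maximum of $T^n0$ on $\mathcal S$. Iterating Lemma 2(b) gives
$$n\,a_k\le T^{nk}0\le k\,A_n\qquad(n,k\ge1).$$
Thus $g^*=\sup_k a_k/k$ satisfies $a_n\le ng^*\le A_n$ for every $n$. Since $A_n-a_n\le D$, the operator $RV=TV-g^*$ satisfies $\|R^n0\|\le D$ for every $n$.

The functions $U_k=\inf_{n\ge k}R^n0$ lie in $\mathcal V$ and increase to some $U\in\mathcal V$ with $U\ge-D$. As $R$ preserves order, $RU_k\le U_{k+1}$. In the limit, $RU\le U$.

Hence the sequence $R^kU$ decreases. It is bounded below, because $R^kU\ge R^k0-D\ge-2D$. Its limit $V^*$ lies in $\mathcal V$ and satisfies $RV^*=V^*$, which is (3).

(ii) By Lemma 2(a), $V=TV-g$ is continuous on $\mathcal S$. Its extension is continuous on $\mathcal C$, tends to $-\infty$ at $0$, and equals $-\infty$ off the closed set $\mathcal C\cup\{0\}$. It is therefore upper semicontinuous on $\mathbf R^m$. By (5) and Fatou's lemma, so is $F=F_V$.

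For $b\in\mathcal S$, the set $\{y\in\mathcal C\cup\{0\}:b\succeq y\}$ is a closed subset of the cube $Q=[-1/\kappa,1/\kappa]^m$, and $F(0)=-\infty$. It follows that
$$G=\{(b,y)\in\mathcal S\times(\mathcal C\cup\{0\}):\ b\succeq y,\ F(y)\ge V(b)+g\}$$
is compact, and that its section $G(b)\subseteq\mathcal C$ is the nonempty set of maximizers in (4) at $x=b$.

We select a maximizer by a standard device. Let $h$ be a Peano curve, that is, a continuous map of $[0,1]$ onto $Q$. Put
$$s(b)=\min\{s:h(s)\in G(b)\},\qquad y(b)=h(s(b)),\qquad \pi(b)=y(b)/\mathbf 1^Ty(b).$$
Each set $\{b:s(b)\le r\}$ is the projection of a compact set, so these maps are Borel. Since $F(y(b))=V(b)+g$ is finite and $\mathbf 1^Ty(b)\le w(b,\pi(b))$, formula (6) shows that $\pi(b)$ lies in $\mathcal K$ and attains the supremum in (3).

(iii) Under an admissible policy, let $x_n=S_nb_n$ and $y_n=S_nw(b_n,z_n)z_n$ be the holdings before and after the $n$th trade. Both lie in $\mathcal C$, with $x_n\succeq y_n$ and $x_{n+1}=y_n\cdot X_n$. Since $S_{n+1}\le S_n\mathbf 1^TX_n/\kappa$, each $V(x_n)$ has an integrable positive part. As $X_n$ is independent of $y_n$,
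$$\mathbf EV(x_{n+1})=\mathbf EF(y_n)\le\mathbf E\,TV(x_n)=\mathbf EV(x_n)+g .$$
Induction and the identity $V(x_{n+1})=\log S_{n+1}+V(b_{n+1})$ give
$$\mathbf E\log S_{n+1}\le ng+V(b_1)-\mathbf EV(b_{n+1}).$$
The policy $z_n=\pi(b_n)$ is admissible because $\pi$ takes values in $\mathcal K$, and for this policy both displays are equalities. Since $V$ varies by at most $D$ on $\mathcal S$, the two bounds follow. Dividing by $n$ gives $g=g(b_1)$. This applies in particular to $(V^*,g^*)$, so $g=g^*$. $\blacksquare$

### Proof of Theorem 2

Keep the notation of the preceding proof. On $\mathcal C$ we have $F\le TV=V+g^*$, and $V$ is monotone for $\succeq$. Define
$$\mathcal N=\{z\in\mathcal S:F(z)=V(z)+g^*\},$$
which is a subset of $\mathcal K$ by (6). If $y\in G(b)$, then $V(b)+g^*=F(y)\le V(y)+g^*\le V(b)+g^*$. Therefore
$$V(y)=V(b)\quad\text{and}\quad y/\mathbf 1^Ty\in\mathcal N\qquad\text{for all }(b,y)\in G. \tag{7}$$

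We first prove a moment bound on $\mathcal N$. It is an analog of the Kuhn–Tucker condition for log-optimal portfolios without costs [1]. By Lemma 1, $c=\kappa^2/(\kappa^2+2)$ satisfies $b\succeq cz$ for all $b,z\in\mathcal S$. So for $x,u\in\mathcal C$ and $r=\mathbf 1^Tu/\mathbf 1^Tx$ we have $(1+r/c)x\succeq x+u\succeq(1+cr)x$. This gives
$$\log(1+cr)\le V(x+u)-V(x)\le r/c .$$
Let $z\in\mathcal N$ and $\epsilon>0$. Use the lower bound with $(x,u)=(z\cdot X,\epsilon X)$ and the upper bound with $(x,u)=(z,\epsilon\mathbf 1)$:
$$\mathbf E\log\Big(1+c\epsilon\,\frac{\mathbf 1^TX}{z^TX}\Big)\le F(z+\epsilon\mathbf 1)-F(z)\le V(z+\epsilon\mathbf 1)-V(z)\le\frac{\epsilon m}{c}.$$
Divide by $\epsilon$ and let $\epsilon\downarrow0$. Fatou's lemma gives $\mathbf E[\mathbf 1^TX/z^TX]\le m/c^2$. Also $z^TX/\mathbf 1^TX\le1/\kappa$, and $(\log t)^2\le t+1/t$ for $t>0$. Hence
$$\mathbf E\Big[\Big(\log\frac{z^TX}{\mathbf 1^TX}\Big)^2\Big]\le\frac1\kappa+\frac m{c^2}\qquad(z\in\mathcal N). \tag{8}$$

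Under the policy $\pi$ we have $w(b_n,z_n)z_n\in G(b_n)$. By (7), $z_n\in\mathcal N$ and $V(y_n)=V(x_n)$. Put $\mu=\mathbf E\log\mathbf 1^TX$ and
$$\begin{aligned}\xi_n&=V(x_{n+1})-V(x_n)-g^*-(\log\mathbf 1^TX_n-\mu)\\&=\log\frac{z_n^TX_n}{\mathbf 1^TX_n}+V(b_{n+1})-V(z_n)-g^*+\mu .\end{aligned}$$
Since $F(y_n)=V(x_n)+g^*$, the first line shows that the $\xi_n$ are martingale differences. The second line and (8) show that their second moments are bounded.

The martingale $\sum_{k\le n}\xi_k/k$ is therefore bounded in $L^2$ and converges a.s. By Kronecker's lemma, $\frac1n\sum_{k\le n}\xi_k\to0$ a.s. Together with the strong law of large numbers for $\log\mathbf 1^TX_n$, this gives $V(x_n)/n\to g^*$ a.s. Finally, $|V(x_n)-\log S_n|\le\|V\|$. $\blacksquare$

### Proof of Theorem 3

Take $V=V^*$, and define $G$, $y(b)$ and $\mathcal N$ as above. Now $F$ is concave, so each section $G(b)$ is convex.

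Suppose that $G$ were the union of two disjoint nonempty compact sets. Each set $\{b\}\times G(b)$ would lie in one of them. Their projections would then split $\mathcal S$ into two disjoint nonempty compact sets, which is impossible. So $G$ is connected.

By (7), and because $(z,z)\in G$ for $z\in\mathcal N$, the set $\mathcal N$ is the image of $G$ under the continuous map $(b,y)\mapsto y/\mathbf 1^Ty$. It is therefore nonempty, compact and connected.

For $b\in\mathcal S$ and $0\le\theta\le1$ put
$$y_\theta=(1-\theta)b+\theta y(b),\qquad z_\theta=y_\theta/\mathbf 1^Ty_\theta .$$
Then $b\succeq y_\theta\succeq y(b)$, so (7) gives $V(y_\theta)=V(b)$ and $z_1\in\mathcal N$. Let $\theta(b)$ be the least $\theta$ with $z_\theta\in\mathcal N$, and set $\pi^*(b)=z_{\theta(b)}$.

The condition $\theta(b)\le r$ says that $(b,y(b))$ lies in the projection to $G$ of a compact subset of $G\times[0,r]$. Hence $\theta$ and $\pi^*$ are Borel.

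At $\theta=\theta(b)$ we have $F(y_\theta)=V(y_\theta)+g^*=V(b)+g^*$. Thus $y_\theta\in G(b)$, and $\pi^*(b)$ attains the supremum in (3), as in the proof of Theorem 1(ii). As $\theta$ runs from $0$ to $\theta(b)$, the point $z_\theta$ traces the segment from $b$ to $\pi^*(b)$. By the choice of $\theta(b)$, it meets $\mathcal N$ only at the end. $\blacksquare$
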